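# Monotone variational inequalities on weakly countably compact sets: an extension and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Tan proved that the variational inequality of a monotone operator which is continuous along lines is solvable on a weakly compact convex set. We show that weak countable compactness suffices in every locally convex space whose separable subspaces are metrizable. If the closed separable subspaces are Fréchet spaces, this condition characterizes the closed convex sets on which all such inequalities are solvable. In particular, these sets need not be weakly compact. Some hypothesis on the space is needed. On the countably supported part of an uncountable cube $[-1,1]^\Gamma$, all such inequalities with values in a given symmetric ideal of $\ell_1(\Gamma)$ are solvable if and only if the ideal is proper. In contrast, the two-function minimax inequality fails on every convex subset of a locally convex space which is not weakly compact.

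2020 Mathematics Subject Classification. Primary 47J20, 47H05; Secondary 46A50, 49J35.

Key words and phrases. Variational inequality, monotone operator, minimax inequality, weak countable compactness, Σ-product, James' theorem, set-valued map.

**1. Introduction.** Our starting point is the following form of the Hartman–Stampacchia theorem [8]. It is essentially the case $K=X$ of Shih and Tan's Theorem 5 in [14].

[THE MONOTONE VARIATIONAL INEQUALITY]. *Let $X$ be a non-empty weakly compact convex set in a locally convex space $E$, and let $f\colon X\to E'$ be monotone and hemicontinuous. Then some $\hat y\in X$ satisfies*

$$\langle f(\hat y),\hat y-x\rangle\leqslant 0\quad\text{for all }x\in X.\tag{1}$$

Throughout, spaces are real and Hausdorff, and $E'$ is the topological dual of $E$. The map $f$ is *monotone* if $\langle f(x)-f(y),x-y\rangle\geqslant0$ for all $x,y\in X$. It is *hemicontinuous* if $\tau\mapsto\langle f(y+\tau(x-y)),x-y\rangle$ is continuous on $[0,1]$ for all $x,y\in X$. This follows from the weak\* continuity along lines assumed in [14], and our examples of hemicontinuous maps have that stronger property too. We call a point $\hat y$ as in (1) a *solution* for $f$. We say that $X$ has *property* (HS) if every monotone hemicontinuous $f\colon X\to E'$ has a solution.

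Shih and Tan carried the variational inequality of Dugundji and Granas [4] from reflexive Banach spaces to arbitrary topological vector spaces. In that generality the different kinds of weak compactness no longer agree, and one may ask which kind the theorem needs.

For closed convex sets in complete locally convex spaces, James' theorem [9], applied to constant maps, shows that (HS) forces weak compactness. For constant maps this fails without completeness [10]. For general monotone maps, the arguments of [2], [4], [5], [11] and [14] all pass from the finite intersection property to a common point by means of a compact set. Žitković's convex compactness [16] postulates this passage for closed convex sets. We know of no earlier example of a closed convex set in a locally convex space which has (HS) and is not weakly compact.

In Theorem 1 we prove that weak countable compactness implies (HS) when the separable subspaces of $E$ are metrizable. This yields such examples, and they are not even convexly compact. When the closed separable subspaces are Fréchet spaces, we determine all closed convex sets with (HS) in Theorem 2, and we extend the set-valued coercive theorem of [14] in Theorem 3. Theorem 4 finds, for a fixed set and a scale of dual spaces, the exact point at which (HS) is lost. Theorem 5 shows that the minimax inequality, from which Shih and Tan derive their results, has no extension of this kind.

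**2. Variational inequalities.** A set is *weakly countably compact* if each of its countable weakly open covers has a finite subcover. Every weakly sequentially compact set has this property. Our main result is the following.

THEOREM 1. *Let $E$ be a locally convex space in which every separable subspace is metrizable. Then every non-empty weakly countably compact convex set $X\subset E$ has property* (HS).

We use two published results. The first is due to Yen [15] and is also contained in [14], Theorem 1. For the second see [6], §3.

LEMMA (two-function minimax inequality). *Let $X$ be a non-empty compact convex set in a topological vector space, and let $\varphi\leqslant\psi$ be real functions on $X\times X$. Suppose that each $\varphi(x,\cdot)$ is lower semicontinuous, that each $\psi(\cdot,y)$ is concave, and that $\psi(x,x)\leqslant0$ for all $x$. Then some $y\in X$ satisfies $\varphi(x,y)\leqslant0$ for all $x\in X$.*

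LEMMA (Eberlein–Šmulian). *In a metrizable locally convex space, weak compactness, weak sequential compactness and weak countable compactness of a set are equivalent.*

The next lemma is classical. Its first part is Minty's argument [12].

LEMMA 1. *Let $X$ be a non-empty convex set in a locally convex space $E$, let $f\colon X\to E'$ be monotone and hemicontinuous, and let $P\colon X\to\mathbb R$ be convex. For $y\in X$ the following are equivalent:*

$$\langle f(y),y-x\rangle+P(y)-P(x)\leqslant0\quad\text{for all }x\in X,\tag{2}$$

$$\langle f(x),y-x\rangle+P(y)-P(x)\leqslant0\quad\text{for all }x\in X.\tag{3}$$

*If $X$ is weakly compact and $P$ is weakly continuous, such a point $y$ exists.*

Proof. Monotonicity gives (2)⇒(3). Conversely, apply (3) at $x_\tau=y+\tau(x-y)$, where $0<\tau\leqslant1$. By convexity of $P$,

$$\langle f(x_\tau),y-x\rangle+P(y)-P(x)\leqslant0,$$

and (2) follows as $\tau\to0$. For existence, apply the minimax inequality in the weak topology, with $\psi$ and $\varphi$ the left-hand sides of (2) and (3). □

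For $u\in E'$ write $|u|_X=\sup_{x\in X}|\langle u,x\rangle|$. This is finite if $X$ is weakly countably compact.

LEMMA 2. *Let $X$ be a non-empty weakly countably compact convex set in a locally convex space $E$. Let $f\colon X\to E'$ be monotone and hemicontinuous, with no solution. After multiplying $f$ by a positive constant, we can find $\delta>0$ with the following property. For every non-empty weakly compact $A\subset X$ there is a finite set $T\subset X$ such that*

$$|f(x)|_X\leqslant1\quad(x\in T),\qquad \max_{x\in T}\langle f(x),y-x\rangle>\delta\quad(y\in A).\tag{4}$$

Proof. Let $O_m$ be the set of $y\in X$ for which some $x\in X$ satisfies $|f(x)|_X\leqslant m$ and $\langle f(x),y-x\rangle>1/m$. These sets increase and are weakly open in $X$. By Lemma 1 with $P=0$ they cover $X$, so $X=O_m$ for some $m$. Replace $f$ by $f/m$ and put $\delta=m^{-2}$. Then the weakly open sets $\{y:\langle f(x),y-x\rangle>\delta\}$ with $|f(x)|_X\leqslant 1$ cover $X$, and finitely many of them cover $A$. □

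We shall solve a family of perturbed inequalities on a separable part of $X$ and apply Baire's theorem to the perturbations. Category arguments are a familiar source of bounds for monotone operators, as in [13].

Proof of Theorem 1. Suppose that a monotone hemicontinuous $f\colon X\to E'$ has no solution. Normalize $f$ and choose $\delta$ as in Lemma 2.

(i) *A separable part of $X$.* Let $X_1$ consist of one point of $X$. Given a polytope $X_n\subset X$, choose $T_n$ satisfying (4) for $A=X_n$, and put $X_{n+1}=\operatorname{conv}(X_n\cup T_n)$. Define

$$p_n(y)=\min_{z\in X_n}\ \max_{x\in T_n}|\langle f(x),y-z\rangle|.$$

This is the distance to the convex set $X_n$ in a weakly continuous seminorm, so it is convex and weakly continuous. It vanishes on $X_n$, and $0\leqslant p_n\leqslant2$ on $X$. Applying (4) at a point $z$ where the minimum is attained gives

$$\max_{x\in T_n}\langle f(x),y-x\rangle\geqslant\delta-p_n(y)\qquad(y\in X).\tag{5}$$

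Let $Y$ be the closed linear span of $\bigcup_nX_n$. It is separable, hence metrizable. Put

$$C=X\cap\overline{\textstyle\bigcup_nX_n}.$$

This convex subset of $Y$ is weakly closed in $X$, so it is weakly countably compact. The weak topology of $Y$ is induced by that of $E$. Hence $C$ is weakly compact by the Eberlein–Šmulian lemma.

(ii) *Perturbed solutions.* Let

$$\Lambda=\Big\{t\in\ell_1:\ t_n\geqslant0\text{ for all }n,\ \sum_nt_n<\delta/4\Big\},\qquad P_t=\sum_nt_np_n.$$

The series converges uniformly on $C$. Thus $P_t$ is convex and weakly continuous on $C$, and there

$$0\leqslant P_t\leqslant\delta/2,\qquad |P_t-P_s|\leqslant2\|t-s\|_1\qquad(s,t\in\Lambda).\tag{6}$$

For each $t\in\Lambda$, choose $y_t\in C$ satisfying (2) and (3) on $C$ with $P=P_t$. Since $T_n\subset C$, it follows from (3) and (6) that $\langle f(x),y_t-x\rangle\leqslant\delta/2$ for $x\in T_n$. By (5),

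$$p_n(y_t)\geqslant\delta/2\qquad\text{for all }n\text{ and all }t\in\Lambda.\tag{7}$$

(iii) *The category argument.* Let $(U_j)$ be a countable base of neighbourhoods of $0$ in $Y$. The polars $U_j^\circ$ are $\sigma(Y',Y)$-compact and cover $Y'$. Hence the sets

$$\Lambda_j=\{t\in\Lambda:\ f(y_t)|_Y\in U_j^\circ\}$$

cover $\Lambda$. As an open subset of the positive cone of $\ell_1$, the space $\Lambda$ is a Baire space. So some $\Lambda_j$ is dense in a non-empty open subset of $\Lambda$.

Consequently there are $s\in\Lambda$ and $\eta>0$ such that $s+\eta e_n\in\Lambda\cap\overline{\Lambda_j}$ for every unit vector $e_n$. Choose $t(n)\in\Lambda_j$ with $\|t(n)-s-\eta e_n\|_1\leqslant1/n$, and put

$$z_n=y_{t(n)},\qquad w_n=f(z_n).$$

The restrictions $w_n|_Y$ lie in $U_j^\circ$, so they have a $\sigma(Y',Y)$-cluster point $w\in Y'$.

(iv) *The contradiction.* Let $x\in X_k$ and $n\geqslant k$, so that $p_n(x)=0$. Inequality (2) for $z_n$, together with (6) and (7), gives

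$$\langle w_n,z_n-x\rangle+P_s(z_n)-P_s(x)\leqslant\frac4n-\frac{\eta\delta}2.$$

Inequality (3) for $y_s$, tested at $z_n$, gives

$$\langle w_n,y_s-z_n\rangle+P_s(y_s)-P_s(z_n)\leqslant0.$$

Adding the two inequalities eliminates $z_n$. Passing to the cluster point, we obtain

$$\langle w,y_s-x\rangle+P_s(y_s)-P_s(x)\leqslant-\frac{\eta\delta}2\qquad\text{for all }x\in\textstyle\bigcup_kX_k.$$

The left-hand side is a continuous function of $x\in C$, and $\bigcup_kX_k$ is dense in $C$. So the inequality also holds at $x=y_s$, where the left-hand side is zero. This is impossible. □

For a converse we use James' theorem [9]: *a bounded weakly closed subset of a complete locally convex space is weakly compact if every continuous linear functional attains its supremum on it.*

THEOREM 2. *Let $E$ be a locally convex space in which every closed separable subspace is a Fréchet space. For a non-empty closed convex set $X\subset E$ the following are equivalent:*

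(a) *$X$ has property* (HS).

(b) *Every $u\in E'$ attains its infimum on $X$.*

(c) *$X$ is weakly sequentially compact.*

(d) *$X$ is weakly countably compact.*

Proof. Constant maps give (a)⇒(b). The implication (c)⇒(d) is immediate, and (d)⇒(a) is Theorem 1.

Assume (b). Then $X$ is bounded. By James' theorem, its closure $\widetilde X$ in the completion $\widetilde E$ is weakly compact. A sequence in $X$ lies in a closed separable subspace $Y$ of $E$. Being complete, $Y$ is closed in $\widetilde E$, and so $X\cap Y=\widetilde X\cap Y$ is weakly compact. Since $Y$ is metrizable, the sequence has a subsequence converging weakly in $X$. □

EXAMPLE. Let $(E_\gamma)_{\gamma\in\Gamma}$ be an uncountable family of non-zero reflexive Banach spaces. Let $E$ be their Σ-product in the sense of Corson [3]: the countably supported elements of $\prod E_\gamma$, with the product topology. A closed separable subspace of $E$ is a closed subspace of a countable subproduct, so it is a Fréchet space. By the diagonal argument, every bounded sequence in $E$ has a weakly convergent subsequence. Therefore *every non-empty bounded closed convex subset of $E$ has property* (HS).

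However, $B=\{x\in E:\|x_\gamma\|\leqslant1\text{ for all }\gamma\}$ is not weakly compact. Indeed, fix unit vectors $a_\gamma\in E_\gamma$. The closed convex sets $\{x\in B:x_\gamma=a_\gamma\}$ have the finite intersection property and no common point. Thus the Hartman–Stampacchia theorem holds on all bounded closed convex sets of a sequentially complete space which is not semi-reflexive.

On a weakly compact convex set, the inequalities $\langle f(x),y-x\rangle\leqslant0$ have a common solution even if the monotone map $f$ is defined on only a part of the set; see [11], Theorem 4. This is false on $B$. Take $\Gamma=\omega_1$ and $E_\gamma=\mathbb R$, and put

$$x_\alpha=1_{[0,\alpha]},\qquad u_\alpha=-e_\alpha-e_{\alpha+1}.$$

Then $\langle u_\alpha-u_\beta,x_\alpha-x_\beta\rangle=0$ for all $\alpha,\beta$. But the inequalities $\langle u_\alpha,y-x_\alpha\rangle\leqslant0$ say that $y_\alpha+y_{\alpha+1}\geqslant1$ for all $\alpha$, which no countably supported $y$ satisfies. So Theorem 1 depends on $f$ being defined on all of $X$.

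We turn to the set-valued and coercive form. The coercivity condition in [14], Theorem 3, is printed as $\langle u,y_0-x\rangle>0$. Its sign must be reversed, as is shown by $X=[0,\infty)$, $f\equiv\{-1\}$, $K=\{0\}$ and $y_0=0$. We use the corrected condition.

A set-valued map $f$ is *monotone* if $\langle u-w,x-y\rangle\geqslant0$ whenever $u\in f(x)$ and $w\in f(y)$. It is *lower semicontinuous* if $\{x:f(x)\cap G\ne\emptyset\}$ is open for every open $G$.

THEOREM 3. *Let $E$ be as in Theorem 2 and let $X\subset E$ be non-empty, closed and convex. Let $f\colon X\to2^{E'}$ be a monotone map with non-empty values such that:*

(a) *The restriction of $f$ to each segment in $X$ is lower semicontinuous for $\sigma(E',E)$.*

(b) *There are a weakly countably compact set $K\subset E$ and a point $y_0\in K\cap X$ such that, for each $x\in X\setminus K$, some $u\in f(x)$ satisfies $\langle u,x-y_0\rangle>0$.*

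*Then there is $\hat y\in X\cap K$ with $\langle w,\hat y-x\rangle\leqslant0$ for all $w\in f(\hat y)$ and all $x\in X$.*

Proof. We first check that every selection $h$ of $f$ is hemicontinuous. Fix $x,y\in X$, and put $x_\tau=y+\tau(x-y)$ and $\theta(\tau)=\langle h(x_\tau),x-y\rangle$. Let $\tau<1$ and $\varepsilon>0$. By (a), there are $\tau'\in(\tau,1]$ and $u\in f(x_{\tau'})$ with $\langle u,x-y\rangle<\theta(\tau)+\varepsilon$. By monotonicity, $\theta(\tau)\leqslant\theta<\theta(\tau)+\varepsilon$ on $(\tau,\tau')$. So $\theta$ is right continuous, and left continuity follows by interchanging $x$ and $y$.

If $\hat y$ is a solution for one selection, then $\langle u,\hat y-x\rangle\leqslant0$ for all $x\in X$ and $u\in f(x)$. By Lemma 1, $\hat y$ is then a solution for every selection. We may assume that $y_0=0$. It is therefore enough to find a solution in $K$ for a selection $h$ with $\langle h(x),x\rangle>0$ on $X\setminus K$.

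Let $D$ be the closed absolutely convex hull of $K$. For $u\in E'$, the function $|\langle u,\cdot\rangle|$ attains its maximum on $K$, so $u$ attains its infimum on $D$. By Theorem 2, $D$ is weakly countably compact.

If $0$ is a solution for $h$, we are done. Otherwise $\langle h(0),a\rangle<0$ for some $a\in X$. Whenever $b\in X$ and $\langle h(0),b\rangle<0$, hemicontinuity gives $\langle h(\tau b),\tau b\rangle<0$ for small $\tau>0$, and so $\tau b\in K$. Apply this to $b=a$ and to $b=a+\sigma(x-a)$, where $x\in X$ and $\sigma>0$ is small. We find that $X\subset\operatorname{span}D=\bigcup_n nD$.

By Theorem 1, the restriction of $h$ to $X\cap2D$ has a solution $\hat y$. Testing at $0$ shows that $\hat y\in K\subset D$. For any $x\in X$, the point $\hat y+\tau(x-\hat y)$ thus lies in $X\cap2D$ for small $\tau>0$. Testing at this point gives $\langle h(\hat y),\hat y-x\rangle\leqslant0$. □

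When $K$ is weakly compact, this is the corrected Theorem 3 of [14] for the spaces considered here.

**3. The role of the dual space.** We now show that Theorem 1 does not hold in all locally convex spaces. On a cube we can say exactly where its conclusion fails.

Let $\Gamma$ be uncountable. Let $\ell_\infty^c(\Gamma)$ be the space of bounded countably supported functions on $\Gamma$, and put

$$Q=\ell_\infty^c(\Gamma)\cap[-1,1]^\Gamma.$$

By a *symmetric ideal* we mean a linear subspace $\mathfrak a\subset\ell_1(\Gamma)$ which contains the finitely supported vectors, and which contains $v$ whenever $|v|\leqslant|u\circ\pi|$ for some $u\in\mathfrak a$ and some permutation $\pi$ of $\Gamma$. Proper examples are $\ell_p(\Gamma)$ for $0<p<1$, and the space of all $u\in\ell_1(\Gamma)$ with $\sum_n u_n^*\log n<\infty$, where $u^*$ is the decreasing rearrangement of $|u|$.

With the topology $\sigma(\ell_\infty^c(\Gamma),\mathfrak a)$, the space $\ell_\infty^c(\Gamma)$ has dual $\mathfrak a$. All these topologies induce on $Q$ the topology of pointwise convergence. In each of them $Q$ is closed, convex and sequentially compact, but not compact.

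THEOREM 4. *Let $\Gamma$ be uncountable, let $\mathfrak a\subset\ell_1(\Gamma)$ be a symmetric ideal, and let $X$ be a convex set with $Q\subset X\subsetneq[-1,1]^\Gamma$. Then the following are equivalent:*

(a) *Every monotone hemicontinuous map $f\colon X\to\mathfrak a$ has a solution.*

(b) *$\mathfrak a\neq\ell_1(\Gamma)$.*

For the negative half, well-order $\Gamma$ and define, for $x\in\ell_\infty(\Gamma)$,

$$(Rx)_\gamma=\operatorname{sgn}(x_\gamma)\Big(|x_\gamma|-\sup_{\beta<\gamma}|x_\beta|\Big)_+,$$

where $\sup\emptyset=0$. The monotonicity of $R$ comes from the positivity of a triangular summation operator. Operators of this kind underlie Gossez's example [7] and its variants in [1], Example 4.1.

LEMMA 3. *$R$ is a norm-continuous monotone map from $\ell_\infty(\Gamma)$ to $\ell_1(\Gamma)$, and $\langle Rx,x\rangle\geqslant\frac12\|x\|_\infty^2$ for all $x$.*

Proof. For $\sigma\in\ell_1(\Gamma)$ put $(V\sigma)_\gamma=\sum_{\beta\leqslant\gamma}\sigma_\beta$. By absolute convergence,

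$$\langle\sigma,V\sigma\rangle=\frac12\Big(\sum_\gamma\sigma_\gamma\Big)^2+\frac12\sum_\gamma\sigma_\gamma^2.\tag{8}$$

Let $\mu=|Rx|$. We claim that $\sum_{\beta\leqslant\gamma}\mu_\beta=\sup_{\beta\leqslant\gamma}|x_\beta|$ for all $\gamma$. If this holds at every index below $\gamma$, taking suprema gives $\sum_{\beta<\gamma}\mu_\beta=\sup_{\beta<\gamma}|x_\beta|$. Adding $\mu_\gamma$ gives the identity at $\gamma$, so the claim follows by transfinite induction.

Hence $\|Rx\|_1=\|x\|_\infty$. Moreover $|x|\leqslant V\mu$, with equality wherever $\mu$ is positive. If $\nu=|Ry|$, it follows that

$$\langle Rx,x\rangle=\langle\mu,V\mu\rangle,\qquad\langle Rx,y\rangle\leqslant\langle\mu,V\nu\rangle,$$

and likewise with $x$ and $y$ interchanged. By (8),

$$\langle Rx-Ry,x-y\rangle\geqslant\langle\mu-\nu,V(\mu-\nu)\rangle\geqslant\tfrac12\big(\|x\|_\infty-\|y\|_\infty\big)^2.$$

This proves monotonicity and, with $y=0$, the lower bound.

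Finally, let $x^n\to x$ uniformly. Then $Rx^n\to Rx$ coordinatewise and $\|Rx^n\|_1\to\|Rx\|_1$. Together these imply convergence in $\ell_1(\Gamma)$. □

Proof of Theorem 4. (a)⇒(b). Suppose that $\mathfrak a=\ell_1(\Gamma)$. Choose $z\in[-1,1]^\Gamma\setminus X$ and put $f(x)=R(x-z)$. Given $y\in X$, let $x\in Q$ agree with $z$ on the countable support of $f(y)$. Then

$$\langle f(y),y-x\rangle=\langle R(y-z),y-z\rangle\geqslant\tfrac12\|y-z\|_\infty^2>0.$$

So $f$ has no solution.

(b)⇒(a). The values of $f$ are countably supported, so a solution for $f|_Q$ is a solution for $f$. We may thus assume that $X=Q$. Suppose that $f$ has no solution. Normalize $f$ and choose $\delta$ as in Lemma 2. For countable $S\subset\Gamma$, let $Q(S)$ be the compact set of elements of $Q$ supported in $S$.

We choose pairwise disjoint non-empty finite sets $F_\xi\subset\Gamma$ and finite sets $T_\xi\subset Q$ by induction on $\xi<\omega_1$. The set $S_\xi=\bigcup_{\zeta<\xi}F_\zeta$ is countable. Take $T_\xi$ satisfying (4) for $A=Q(S_\xi)$. Then take $F_\xi\subset\Gamma\setminus S_\xi$ so large that

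$$\sum_{\gamma\notin S_\xi\cup F_\xi}|f(x)_\gamma|\leqslant\delta/2\qquad(x\in T_\xi).$$

Applying (4) to $y1_{S_\xi}$, we get

$$\max_{x\in T_\xi}\langle f(x),y-x\rangle>\delta/2\quad\text{whenever }y\in Q\text{ vanishes on }F_\xi.\tag{9}$$

There are uncountably many sets $F_\xi$, so infinitely many have the same cardinality $k$. Denote a sequence of these by $F_1,F_2,\dots$, and the corresponding sets $T_\xi$ by $T_1,T_2,\dots$

Choose $v\in\ell_1(\Gamma)\setminus\mathfrak a$ with $k\|v\|_1\leqslant\delta/2$. Its support is an infinite set $\{\gamma_1,\gamma_2,\dots\}$. Put

$$P(y)=\sum_n|v_{\gamma_n}|\sum_{\alpha\in F_n}|y_\alpha|.$$

On $Q$ this function is convex and continuous, and $0\leqslant P\leqslant\delta/2$. Let $S$ be a countable set containing all the $F_n$ and the supports of all points of all the $T_n$. Lemma 1 gives $y\in Q(S)$ satisfying (2) and (3) on $Q(S)$.

By (3), we have $\langle f(x),y-x\rangle\leqslant\delta/2$ for $x\in T_n$. By (9), there is therefore $\alpha_n\in F_n$ with $y_{\alpha_n}\neq0$. Testing (2) at $x=y-y_{\alpha_n}e_{\alpha_n}$ gives

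$$f(y)_{\alpha_n}\,y_{\alpha_n}+|v_{\gamma_n}|\,|y_{\alpha_n}|\leqslant0.$$

Hence $|f(y)_{\alpha_n}|\geqslant|v_{\gamma_n}|$ for every $n$. The $\alpha_n$ are distinct and $\Gamma$ is uncountable, so $\gamma_n\mapsto\alpha_n$ extends to a permutation $\pi$ of $\Gamma$. Then $|v|\leqslant|f(y)\circ\pi|$, and so $v\in\mathfrak a$, a contradiction. □

For instance, let $X$ be the set of Borel functions from $[0,1]$ to $[-1,1]$. Every monotone hemicontinuous map from $X$ to $\ell_p([0,1])$ has a solution if $0<p<1$, and this fails for $p=1$. Taking $X=Q$, we also see that (HS) is not determined by the affine structure and the weak topology of the set.

Theorem 4 shows that "Fréchet" cannot be weakened to "complete" in Theorem 2. Give $\ell_\infty^c(\Gamma)$ the topology of uniform convergence on the norm-compact subsets of $\ell_1(\Gamma)$. Its dual is $\ell_1(\Gamma)$ by the Mackey–Arens theorem. Each closed separable subspace is a closed subspace of $\ell_\infty(S)$ for some countable $S$. It is thus complete, since the dual of a Banach space is complete for compact convergence. Yet $Q$ is weakly sequentially compact and fails (HS).

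Nor can "Fréchet" be weakened to "metrizable" there. The unit ball of James' incomplete normed space [10] satisfies condition (b) of Theorem 2 but not condition (d).

**4. Minimax inequalities.** In [14] the variational inequality is a consequence of the two-function minimax inequality. Theorem 1 cannot be obtained in that way, because the minimax inequality does require weak compactness. For closed sets in complete spaces this follows from James' theorem. Lemma 3 gives it in general.

THEOREM 5. *Let $X$ be a non-empty convex set in a locally convex space $E$, and suppose that $X$ is not weakly compact. Then there are real functions $\varphi\leqslant\psi$ on $X\times X$ such that:*

(a) *Each $\varphi(x,\cdot)$ is affine and weakly continuous.*

(b) *Each $\psi(\cdot,y)$ is affine, and $\psi(x,x)=0$ for all $x\in X$.*

(c) *For every $y\in X$ there is $x\in X$ with $\varphi(x,y)>0$.*

Proof. If some $u\in E'$ is unbounded below on $X$, take $\varphi(x,y)=\psi(x,y)=\langle u,y-x\rangle$.

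Otherwise $\Gamma=\{u\in E':|u|_X\leqslant1\}$ spans $E'$. The affine map $x\mapsto(\langle u,x\rangle)_{u\in\Gamma}$ then identifies $X$, in its weak topology, with a convex subset of the compact cube $[-1,1]^\Gamma$. This subset is not closed, so we can choose $z\in\overline X\setminus X$. Put $f(x)=R(x-z)$ and

$$\varphi(x,y)=\langle f(x),y-x\rangle,\qquad\psi(x,y)=\langle f(y),y-x\rangle.$$

Lemma 3 holds for any index set and gives $\varphi\leqslant\psi$. Elements of $\ell_1(\Gamma)$ are continuous on the cube, so (a) holds, and (b) is clear. For every $y\in X$,

$$\sup_{x\in X}\psi(x,y)\geqslant\langle R(y-z),y-z\rangle>0.$$

The equivalence in Lemma 1, with $P=0$, now gives (c). □

These functions satisfy conditions (a)–(d) of [14], Theorem 1, and neither alternative in its conclusion holds. In particular, the minimax inequality fails on the set $B$ of the Example in Section 2, although every monotone hemicontinuous variational inequality on $B$ is solvable.
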